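# The Entropy Barrier for Convex Regularizers and the Optimality of Projection onto A Max-Heap

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of estimating a structured vector of length $p$ in Gaussian noise by least squares with a convex penalty or constraint, and we ask how well the best such method can do. For every family of $N$ supports, we show that every convex penalty has risk at least $\frac14\log N$ over the signals that are constant on one of the supports and zero elsewhere. This order is attained for every family. The lower bound holds for all 1-Lipschitz estimators, and it survives data-driven tuning among a moderate number of penalties. For nonnegative max-heaps on a sequential list with $k$ jumps, we obtain the sharp lower bound $k\log(p/k)-O(k)$. Thus the Euclidean projection onto the max-heap is asymptotically optimal among all convex penalties, including the constant, and no convex penalty attains the minimax rate $k\log\log(16p/k)$. The barrier lies exactly at Lipschitz constant one. For every cone of signals, some $(1+\varepsilon)$-Lipschitz estimator is minimax up to a factor $O(\log(2/\varepsilon))$. For the sequential list we determine the whole trade-off between risk and Lipschitz constant.

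## 1 Introduction

When the features of a regression problem are ordered by a rooted tree, the order can be imposed by requiring the parameter to lie in the nonnegative max-heap

$$P=\{x\in\mathbb R^p:\ x\ge 0,\ x_i\ge x_j \text{ whenever } i \text{ is the parent of } j\}.\tag{1}$$

Liu, Sun and Ye [13] gave an efficient algorithm for the projection onto $P$. In their simulations, this constraint had lower error than two convex penalties, the Wedge [14] and the hierarchical group Lasso [24]. This raises two questions. Could some other convex regularizer do better? And what is lost by insisting on convexity?

We study these questions in the model $y=x+g$, where $g\sim N(0,I_p)$. A closed proper convex function $f$, possibly taking the value $+\infty$, defines the estimator

$$\operatorname{prox}_f(y)=\arg\min_{x}\ \tfrac12\|y-x\|^2+f(x).\tag{2}$$

The map (2) is *nonexpansive*, that is, 1-Lipschitz [15]. So are averages and compositions of such maps, and nonexpansiveness is a common requirement on the denoisers used in plug-and-play methods [20]. For $\Theta\subseteq\mathbb R^p$ and $L\ge1$, let

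$$R_L(\Theta)=\inf_{\Phi\ L\text{-Lipschitz}}\ \sup_{x\in\Theta}\ \mathbb E\|\Phi(x+g)-x\|^2.\tag{3}$$

We write $R_{\rm cvx}$ when the infimum is over the maps (2), and $R_\infty$ when it is over all estimators. Thus $R_\infty\le R_L\le R_1\le R_{\rm cvx}$. For a cone $\Theta$, taking the noise level to be one loses no generality.

We focus on two kinds of cones. For a family $\mathcal F$ of nonempty subsets of $\{1,\dots,p\}$, let

$$\Theta(\mathcal F)=\{a\mathbf 1_S:\ a\ge0,\ S\in\mathcal F\}.$$

If $\mathcal F$ consists of the *root-trees* of a tree, namely the subtrees containing its root [13], then $\Theta(\mathcal F)$ is the set of max-heaps with at most one nonzero level. For the sequential list $x_1\ge\dots\ge x_p\ge x_{p+1}:=0$, let $\Theta_k$ be the set of max-heaps in which at most $k$ of these inequalities are strict.

On monotone signals with $k$ pieces, the projection has risk of order $k\log(ep/k)$ [3, 6]. Gao, Han and Zhang [8] proved that the minimax rate is $k\log\log(16p/k)$ for $k\ge2$, and attained it by a nonconvex method. For general support families, Huang, Zhang and Metaxas [10] bounded the risk of nonconvex methods from above by a coding length. Lower bounds are known for particular classes of regularizers, such as separable penalties [23] and combinations of given norms [17].

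Three lines of work address arbitrary convex regularizers and are closest to ours. Celentano and Montanari [5] treat i.i.d. signals in the proportional regime, and trace the suboptimality of convex penalties to the Lipschitz property of (2). Bellec [2] derives lower bounds from the behavior of a convex estimator at large signals. Traonmilin, Gribonval and Vaiter [22] identify optimal regularizers for sparse and low-rank recovery under restricted isometry criteria. We also use the Lipschitz property and large signals. To our knowledge, earlier results determine neither $R_{\rm cvx}(\Theta_k)$ nor $R_{\rm cvx}(\Theta(\mathcal F))$ for a general family.

Our main contribution is a lower bound for all nonexpansive estimators in terms of Shannon entropy. In Section 2, we reduce such bounds to finding a *balanced certificate*. In Section 3, we construct certificates and prove

$$R_1(\Theta(\mathcal F))\asymp R_{\rm cvx}(\Theta(\mathcal F))\asymp\log|\mathcal F|\qquad\text{for every }\mathcal F\text{ with }|\mathcal F|\ge2,$$

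together with the optimality of the projection on the sequential list. In Section 4, we show that any fixed Lipschitz constant above one removes the barrier. We conclude in Section 5.

## 2 Balanced Certificates: A Lower Bound Method

Logarithms are natural, $H_n=\sum_{i\le n}1/i$, and $\gamma$ is the standard Gaussian measure. The letter $C$ and the symbol $\asymp$ refer to absolute constants. The *statistical dimension* of a convex cone $D$ is

$$\delta(D)=\mathbb E\sup_{w\in D}\big(2\langle g,w\rangle-\|w\|^2\big),$$

which is the expected squared norm of the projection of $g$ onto the closure of $D$. We use four known facts.

* **(F1)** $\|\operatorname{prox}_f(x+g)-x\|\le\operatorname{dist}(g,\partial f(x))$. Indeed, $\operatorname{prox}_f$ is nonexpansive and maps $x+\partial f(x)$ to $x$; see also [16].
* **(F2)** $\mathbb E\operatorname{dist}^2(g,U)\le2\log(1/\gamma(U))$ for a closed set $U$. This is Talagrand's transportation inequality [21] for $\gamma$ conditioned on $U$.
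* **(F3)** Let $z$ have a finitely supported law $\mu$ with Shannon entropy $\operatorname{Ent}(\mu)$, and let $M(s)=\mathbb E\|z-\mathbb E[z\mid sz+g]\|^2$. Then $\int_0^\infty sM(s)\,ds=\operatorname{Ent}(\mu)$. This is the I-MMSE formula [9].
* **(F4)** The cone $\{v_1\ge\dots\ge v_n\}$ has statistical dimension $H_n$, and the cone $\{v_1\ge\dots\ge v_n\ge0\}$ has statistical dimension $H_n/2$ [1].

Let $Z\subset\mathbb R^p$ be finite, and let $\mu$ be a probability distribution with support $Z$.

**Definition 1.** *A certificate is a collection of measurable functions $\alpha_{zz'}:\mathbb R^p\to[0,\infty)$, indexed by distinct $z,z'\in Z$, with $\mathbb E\,\alpha_{zz'}(g)^2<\infty$. Its directions and its value are*

$$w_z(g)=\sum_{z'\ne z}\alpha_{zz'}(g)(z'-z),\qquad V=\sum_z\mu(z)\,\mathbb E\big[2\langle g,w_z(g)\rangle-\|w_z(g)\|^2\big].$$

**Definition 2.** *A certificate is balanced if $\mu(z)\,\mathbb E\alpha_{zz'}(g)=\mu(z')\,\mathbb E\alpha_{z'z}(g)$ for all $z\ne z'$.*

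### 2.1 Proposed Bound

For an estimator $\Phi$ and an amplitude $a>0$, we denote the average risk by

$$\mathcal R(\Phi,\mu,a)=\sum_z\mu(z)\,\mathbb E\|\Phi(az+g)-az\|^2 .$$

**Lemma 1.** *Let $0\le\varepsilon\le1$, and let $\Phi$ be $(1+\varepsilon)$-Lipschitz. For every balanced certificate and every $a>0$,*

$$\mathcal R(\Phi,\mu,a)\ \ge\ V-2\sum_{z}\sum_{z'\ne z}\mu(z)\,\mathbb E\Big[\alpha_{zz'}(g)\Big(\varepsilon a\|z-z'\|^2+\frac{3\|g\|^2}{a}\Big)\Big].\tag{4}$$

When $\varepsilon=0$, the last term tends to zero as $a\to\infty$, uniformly in $\Phi$.

### 2.2 Illustration & Justification

Let $\mu$ be uniform on $\{0,1\}\subset\mathbb R$, and take $\alpha_{01}(g)=\max(g,0)$ and $\alpha_{10}(g)=\max(-g,0)$. This certificate is balanced and has value $1/2$. For large $a$, rounding to $\{0,a\}$ has negligible risk. A nonexpansive estimator cannot imitate it: removing the noise that points from $0$ toward $a$, and also the noise that points from $a$ toward $0$, would increase a distance. Lemma 1 charges this conflict to all pairs of signals at once.

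**Proof of Lemma 1:** Let $e_z(g)=\Phi(az+g)-az$ be the error and $u_z(g)=g-e_z(g)$ the residual. Both grow at most linearly in $\|g\|$, so all the expectations below are finite.

Fix $z\ne z'$ and $g,g'\in\mathbb R^p$. Put $d=a(z'-z)$ and $v=g'-g$. The Lipschitz property gives

$$\langle d,\ d+e_{z'}(g')-e_z(g)\rangle\le(1+\varepsilon)\|d\|\,\|d+v\|\le(1+\varepsilon)\big(\|d\|^2+\langle d,v\rangle+\tfrac12\|v\|^2\big).$$

Subtracting $\|d\|^2+\langle d,v\rangle$ and using $2\langle d,v\rangle\le\|d\|^2+\|v\|^2$, we obtain

$$\langle d,\ u_z(g)-u_{z'}(g')\rangle\le2\varepsilon\|d\|^2+3\|g\|^2+3\|g'\|^2 .$$

With $r_{zz'}(g)=\varepsilon a\|z-z'\|^2+3\|g\|^2/a$, this reads

$$\big[\langle z'-z,u_z(g)\rangle-r_{zz'}(g)\big]+\big[\langle z-z',u_{z'}(g')\rangle-r_{z'z}(g')\big]\le0.\tag{5}$$

Let $\nu$ be the common value of the two sides in Definition 2. If $\nu>0$, multiply (5) by $\mu(z)\alpha_{zz'}(g)\,\mu(z')\alpha_{z'z}(g')/\nu$, and integrate over independent standard Gaussian $g$ and $g'$. This yields

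$$\mu(z)\,\mathbb E\,\alpha_{zz'}\big[\langle z'-z,u_z\rangle-r_{zz'}\big]+\mu(z')\,\mathbb E\,\alpha_{z'z}\big[\langle z-z',u_{z'}\rangle-r_{z'z}\big]\le0 .$$

If $\nu=0$, both terms vanish. Summing over unordered pairs gives

$$\sum_z\mu(z)\,\mathbb E\langle w_z,u_z\rangle\le\sum_z\sum_{z'\ne z}\mu(z)\,\mathbb E[\alpha_{zz'}r_{zz'}].$$

Finally,

$$\|e_z\|^2\ge2\langle e_z,w_z\rangle-\|w_z\|^2=2\langle g,w_z\rangle-\|w_z\|^2-2\langle u_z,w_z\rangle .$$

Averaging over $z$ and $g$ proves (4). $\square$

## 3 Finding the Certificate

### 3.1 An Arbitrary Family

A signal and a sample from its posterior are exchangeable, so posterior probabilities are automatically balanced. We add them up over all signal-to-noise ratios, using the same noise vector throughout.

**Theorem 1.** *Let $\mu$ be any probability distribution on a translate of $\{0,1\}^p$. There is a finite $B=B(\mu)$ such that, for every nonexpansive $\Phi$ and every $a>0$,*

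$$\mathcal R(\Phi,\mu,a)\ \ge\ \tfrac14\operatorname{Ent}(\mu)-B/a.$$

**Proof:** By translating the argument and the value of $\Phi$, we may assume that the support $Z$ of $\mu$ lies in $\{0,1\}^p$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^p$, and set

$$\pi_s(z'\mid y)=\frac{\mu(z')\varphi(y-sz')}{\sum_{z''}\mu(z'')\varphi(y-sz'')},\qquad \alpha_{zz'}(g)=\frac14\int_0^\infty\pi_s(z'\mid sz+g)\,ds.\tag{6}$$

The integrand is at most

$$\min\Big\{1,\ \frac{\mu(z')}{\mu(z)}\exp\big(s\langle g,z'-z\rangle-\tfrac12s^2\|z'-z\|^2\big)\Big\}.$$

Hence $\alpha_{zz'}$ grows at most linearly in $\|g\|$, which also justifies the exchanges of integrals below. The certificate is balanced, because

$$\mu(z)\,\mathbb E\,\pi_s(z'\mid sz+g)=\int\frac{\mu(z)\varphi(y-sz)\,\mu(z')\varphi(y-sz')}{\sum_{z''}\mu(z'')\varphi(y-sz'')}\,dy$$

is symmetric in $z$ and $z'$.

From now on, let $z\sim\mu$ be independent of $g$, and let $m_s=\mathbb E[z\mid sz+g]$. Then

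$$w_z(g)=\frac14\int_0^\infty(m_s-z)\,ds.$$

Firstly, we compute the correlation of $w_z$ with the noise. The Jacobian of the posterior mean with respect to the observation is $s$ times the posterior covariance. Gaussian integration by parts gives $\mathbb E\langle g,m_s-z\rangle=sM(s)$. By (F3),

$$\mathbb E\langle g,w_z\rangle=\tfrac14\operatorname{Ent}(\mu).\tag{7}$$

Secondly, we bound the norm of $w_z$. For a coordinate $i$, let $b_i(s)=|m_{s,i}-z_i|$. Since $0\le b_i\le1$,

$$\Big(\int_0^\infty b_i(s)\,ds\Big)^2=2\int_0^\infty b_i(s)\int_0^sb_i(t)\,dt\,ds\le2\int_0^\infty s\,b_i(s)\,ds.$$

Given the observation, $z_i$ is a Bernoulli variable with mean $m_{s,i}$. Therefore

$$\mathbb E\,b_i(s)=2\,\mathbb E[m_{s,i}(1-m_{s,i})]=2\,\mathbb E\,b_i(s)^2.$$

Summing over $i$ and applying (F3) again gives

$$\mathbb E\|w_z\|^2\le\frac1{16}\cdot4\int_0^\infty sM(s)\,ds=\tfrac14\operatorname{Ent}(\mu).\tag{8}$$

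By (7) and (8), $V\ge\frac14\operatorname{Ent}(\mu)$. Lemma 1 with $\varepsilon=0$ completes the proof. $\square$

The bound has the correct order for every family. To show this, we adapt the variational proof of Minkowski's existence theorem for polytopes [19].

**Theorem 2.** *For every family $\mathcal F$ of $N$ nonempty sets,*

$$\tfrac14\log N\ \le\ R_1(\Theta(\mathcal F))\ \le\ R_{\rm cvx}(\Theta(\mathcal F))\ \le\ 2\log N+\log\log(2N)+14 .$$

**Proof:** The lower bound follows from Theorem 1, with $\mu$ uniform on the vectors $\mathbf 1_S$ and $a\to\infty$.

For the upper bound, let $v_1,\dots,v_N$ be these vectors scaled to unit length, and let $t=\sqrt{2\log(2N)}>1$. For $\beta\in\mathbb R^N$, define

$$K(\beta)=\{u:\langle u,v_i\rangle\le\beta_i\ \forall i\},\qquad\Psi(\beta)=\log\gamma(K(\beta))-\frac1{Nt}\sum_i\beta_i .$$

A union bound gives $\Psi(t,\dots,t)\ge-\log2-1>-2$. Put $b=\max(0,-\min_i\beta_i)$, so that $\gamma(K(\beta))\le e^{-b^2/2}$. On the closed set $\{\Psi\ge-2\}$ we have $b^2/2-b\le2$. It follows that on this set $b<4$, the $\beta_i$ are bounded above, and $\gamma(K(\beta))\ge e^{-6}$. In particular, $\Psi$ has a maximizer $\beta$. Write $K=K(\beta)$.

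By maximality, decreasing $\beta_i$ by $s>0$ removes from $K$ a slab of measure at least $\gamma(K)(1-e^{-s/(Nt)})$. Let $F_i=\{u\perp v_i:u+\beta_iv_i\in K\}$, and let $\gamma'$ be the standard Gaussian measure on $v_i^\perp$. By Fatou's lemma, the measure of a slice of a closed set is upper semicontinuous in the height of the slice. Dividing by $s$ and letting $s\to0$, we get

$$e^{-\beta_i^2/2}\,\gamma'(F_i)\ge e^{-6}/(Nt).$$

Let $f$ be the support function of $K$. Then $\beta_iv_i+F_i\subseteq\partial f(av_i)$ for all $a\ge0$. By (F1) and (F2), the risk of $\operatorname{prox}_f$ at $av_i$ is at most

$$1+\beta_i^2+2\log(1/\gamma'(F_i))\le13+2\log(Nt)\le2\log N+\log\log(2N)+14.\qquad\square$$

In particular, on any tree the best convex risk for one-level max-heaps is, up to constants, the logarithm of the number of root-trees. The same holds for any hierarchy, under strong or weak heredity, with the root-trees replaced by the admissible supports.

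In practice the penalty is tuned on the data, and the tuned estimator need not be nonexpansive. The next result covers tuning over a finite grid by any rule.

**Corollary 1.** *Let $\mu$ be as in Theorem 1, and let $\Phi_1,\dots,\Phi_J$ be nonexpansive. If $\Phi$ is measurable and $\Phi(y)\in\{\Phi_1(y),\dots,\Phi_J(y)\}$ for all $y$, then*

$$\liminf_{a\to\infty}\mathcal R(\Phi,\mu,a)\ge\tfrac18\operatorname{Ent}(\mu)-3\log J-1 .$$

**Proof:** The loss $\|\Phi_j(az+g)-az\|$ is a 1-Lipschitz function of $g$. Let $\ell_j(z)$ be its mean, and let $\ell(z)=\min_j\ell_j(z)$. By the Gaussian Poincaré inequality, its second moment is at most $\ell_j(z)^2+1$.

Partition $Z$ according to a minimizing index $j$, and apply Theorem 1 to $\Phi_j$ and to $\mu$ conditioned on the $j$-th part. The conditional entropy is at least $\operatorname{Ent}(\mu)-\log J$. Since $Z$ has finitely many subsets,

$$\sum_z\mu(z)\ell(z)^2\ge\tfrac14(\operatorname{Ent}(\mu)-\log J)-1-o(1).$$

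By Gaussian concentration, the smallest of the $J$ losses has mean at least $\ell(z)-\sqrt{2\log J}$. Hence the risk of $\Phi$ at $az$ is at least $\frac12\ell(z)^2-2\log J$. Averaging over $z$ proves the claim. $\square$

### 3.2 The Sequential List

For the list, we obtain the sharp constant by building the certificate from the max-heap projection itself.

Fix an integer $h\ge1$. For $\xi\in\mathbb R^h$, let $v=v(\xi)$ be its projection onto $\{v_1\ge\dots\ge v_h\ge0\}$. Let $c_t(\xi)=v_t-v_{t+1}$, with $v_{h+1}=0$. Let $\mu_h$ be uniform on the vectors $z_j=\mathbf 1_{\{1,\dots,j\}}\in\mathbb R^{3h}$ for $h<j\le2h$. Whenever both indices lie in this range, set

$$\alpha_{j,j+t}(g)=c_t(g_{j+1},\dots,g_{j+h}),\qquad\alpha_{j,j-t}(g)=c_t(-g_j,\dots,-g_{j-h+1}).\tag{9}$$

**Lemma 2.** *The certificate (9) is balanced and satisfies $\sum_{j'}\alpha_{jj'}(g)\le2\|g\|$. Moreover,*

$$V\ge\log h-8,\qquad\frac1h\sum_j\mathbb E\langle g,w_j\rangle\ge\log h-12 .$$

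**Proof:** The expectation of $\alpha_{jj'}$ depends only on $|j-j'|$, which gives balance. The bound on the sum follows from $\sum_tc_t=v_1\le\|\xi\|$.

The direction $w_j$ has a right part and a left part with disjoint supports. Up to reflection and sign, each has the form $w^{(d)}=\sum_{t<d}c_t\mathbf 1_{\{1,\dots,t\}}$. When $j$ is uniform, $d$ is uniform on $\{1,\dots,h\}$.

Let $S_t=\xi_1+\dots+\xi_t$. Complementary slackness for the projection states that

$$c_t>0\ \Longrightarrow\ S_t=v_1+\dots+v_t.\tag{10}$$

Thus $\langle\xi,w^{(d)}\rangle=\langle v,w^{(d)}\rangle$. The $i$-th entry of $v-w^{(d)}$ is $v_{\max(i,d)}$, so

$$2\langle\xi,w^{(d)}\rangle-\|w^{(d)}\|^2=\|v\|^2-\sum_iv_{\max(i,d)}^2,\qquad\langle\xi,w^{(d)}\rangle=\|v\|^2-\sum_iv_iv_{\max(i,d)}.$$

If $v_t>0$, applying (10) at the last index of the level block containing $t$ shows that $v_t\le\max_{s\ge t}S_s/s$. The averages $S_s/s$ form a reverse martingale. Doob's inequality, applied to their positive parts, gives $\mathbb Ev_t^2\le4\,\mathbb E(S_t/t)_+^2=2/t$. Consequently,

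$$\frac1h\sum_{i,d}\mathbb Ev_{\max(i,d)}^2\le\frac1h\sum_t(2t-1)\frac2t\le4,$$

and, by the Cauchy–Schwarz inequality,

$$\frac1h\sum_{i,d}\mathbb E\,v_iv_{\max(i,d)}\le\frac1h\Big(\sum_{d\le i}\frac2i+\sum_{i<d}\frac2{\sqrt{id}}\Big)\le6 .$$

By (F4), $\mathbb E\|v\|^2=H_h/2\ge\frac12\log h$. Adding the two parts proves the lemma. $\square$

**Theorem 3.** *Let $1\le k\le p$ and $0\le\varepsilon\le1$. With the convention $0^{-1/3}=\infty$,*

$$R_{1+\varepsilon}(\Theta_k)\ge k\big(\log\min\{p/k,\ \varepsilon^{-1/3}\}-C\big).\tag{11}$$

*Moreover, the projection $\pi_P$ onto the max-heap of the list satisfies*

$$k\Big(\log\frac pk-C\Big)\le R_1(\Theta_k)\le R_{\rm cvx}(\Theta_k)\le\sup_{x\in\Theta_k}\mathbb E\|\pi_P(x+g)-x\|^2\le\Big(k+\frac12\Big)\Big(\log\frac pk+2\Big).\tag{12}$$

**Proof:** For (11), we may assume $p\ge3k$. Let $h=\lfloor\min\{p/(3k),\varepsilon^{-1/3}\}\rfloor$ and $a=h^{3/2}$. For the certificate (9), the last term of (4) is at most

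$$4\,\mathbb E\big[\|g\|(\varepsilon ah+3\|g\|^2/a)\big]\le C(\varepsilon h^3+1)\le 2C,$$

where $g$ has dimension $3h$. By Lemmas 1 and 2, every $(1+\varepsilon)$-Lipschitz map $\Phi$ on $\mathbb R^{3h}$ has $\mathcal R(\Phi,\mu_h,a)\ge\log h-C$.

Divide the first $3hk$ coordinates into $k$ cells of length $3h$. Draw $z^{(1)},\dots,z^{(k)}$ independently from $\mu_h$, and define

$$x=a(k-i)\mathbf 1+az^{(i)}\ \text{ on the }i\text{-th cell},\qquad x=0\ \text{ after the last cell}.\tag{13}$$

There is no jump between cells, so $x\in\Theta_k$. The observations outside a cell are independent of the signal and the noise inside it. Once they are fixed, the estimate on the cell is a $(1+\varepsilon)$-Lipschitz function of the observations on the cell. Each cell therefore contributes at least $\log h-C$ to the average risk. This proves (11), and with it the first inequality of (12).

For the last inequality, let $x\in\Theta_k$ have positive level blocks of lengths $n_1,\dots,n_k$ and a zero block of length $n_0$, where some lengths may vanish. Apply (F1) to the indicator function of $P$. The distance from $g$ to the normal cone equals the norm of its projection onto the tangent cone. The tangent cone is a product of the cones in (F4), so its statistical dimension is

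$$\sum_{i=1}^kH_{n_i}+\tfrac12H_{n_0}\le\big(k+\tfrac12\big)\big(1+\log(1+p/k)\big)\le\big(k+\tfrac12\big)\big(\log(p/k)+2\big).\tag{14}$$

Here we used $H_n\le1+\log(1+n)$ and Jensen's inequality. $\square$

The ratio of the two ends of (12) tends to one as $k\to\infty$ and $p/k\to\infty$. In this regime no convex penalty improves on the projection even by a constant factor. The prior (13) has entropy $k\log h$. By Corollary 1, reaching the minimax rate for large $p/k$ by selecting among convex penalties requires $(p/k)^{\Omega(k)}$ candidates.

The simulations in [13] concern recovery from noiseless Gaussian measurements $b=Ax$. Minimizing $f$ subject to the measurements undergoes a phase transition when the number of rows of $A$ crosses $\delta(D(f,x))$ [1]. Here $D(f,x)$ is the convex cone generated by $\{x'-x:f(x')\le f(x)\}$. For the max-heap constraint, this number is bounded by (14). Asymptotically, no convex regularizer can save more than a factor of two.

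**Theorem 4.** *For every convex $f$ that is finite on $\Theta_k$, there is an $x\in\Theta_k$ with $\delta(D(f,x))\ge\frac k2\big(\log(p/k)-C\big)$.*

**Proof:** We may assume $p\ge3k$. Use the prior (13) with $h=\lfloor p/(3k)\rfloor$ and $a=1$, and use (9) in every cell. Each term of the resulting direction $w$ at $x$ is a nonnegative multiple of $x'-x$, where $x'$ differs from $x$ in one cell. Let $w'$ be the sum of the terms with $f(x')\le f(x)$. Then $w'\in D(f,x)$.

On each window, in the coordinates of Lemma 2, we have $0\le w'\le v$. By (10), $\langle\xi,w'\rangle=\langle v,w'\rangle\ge\|w'\|^2$ there. Hence

$$\delta(D(f,x))\ge\mathbb E\big[2\langle g,w'\rangle-\|w'\|^2\big]\ge\mathbb E\langle g,w'\rangle .$$

A move of length $t$ from $x$ to $x'$ contributes $\mathbb E[c_tS_t]\ge0$ to $\mathbb E\langle g,w\rangle$, and so does the reverse move. At least one of the two is kept. The average of $\mathbb E\langle g,w'\rangle$ over $x$ is thus at least half of that of $\mathbb E\langle g,w\rangle$. By Lemma 2, it is at least $\frac k2(\log h-12)$. $\square$

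## 4 Crossing the Barrier

We now construct estimators whose Lipschitz constant is slightly above one. Algorithm 1 treats a finite set $X$ of signals. Its first step is the Eisenberg–Gale program for fair division [7], applied to Gaussian densities. Its last step uses Kirszbraun's theorem [11]: a Lipschitz map from a subset of $\mathbb R^p$ to $\mathbb R^p$ extends to all of $\mathbb R^p$ with the same constant. We make no claim that the construction is computationally efficient.

---

**Algorithm 1** An Estimator from Fair Cells

**Input:** a finite set $X\subset\mathbb R^p$ and $0<\varepsilon\le1$

**Output:** a $(1+\varepsilon)$-Lipschitz map $\Phi$

1. Set $\eta=\varepsilon/2$, and let $(b_x)_{x\in X}$ minimize $\int\max_xe^{b_x}\varphi(y-\eta x)\,dy-\sum_xb_x$.
2. Let $Q_x$ be the set of $y$ at which $x$ attains this maximum, and set $U_x=Q_x-\eta x$.
3. Set $\Phi=x$ on $x+U_x$ for each $x\in X$, and extend $\Phi$ to $\mathbb R^p$.

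---

**Lemma 3.** *Let $r\ge1$, $A\ge1$ and $0<\varepsilon\le1$. Suppose that every point of $\Theta$ is within distance $r$ of a set $X$. Suppose also that, for every $x\in X$ and every integer $j\ge1$, at most $(Aj^{12})^{r^2}$ points of $X$ are within distance $jr$ of $x$. Then*

$$R_{1+\varepsilon}(\Theta)\le Cr^2\log(2A/\varepsilon).$$

**Proof:** First let $X$ be finite. The objective of Step 1 is at least $\sum_x(e^{b_x}/|X|-b_x)$, so it has a minimizer. Ties in the maximum occur only on hyperplanes, so the objective is differentiable. Stationarity gives $q_x:=\gamma(U_x)=e^{-b_x}$.

Let $x\ne x'$ and $d=x'-x$. For $u\in U_x$, the definition of $Q_x$ gives

$$\langle u,d\rangle\le\tfrac\eta2\|d\|^2+(b_x-b_{x'})/\eta.$$

Adding the corresponding inequality for $u'\in U_{x'}$ yields $\langle u-u',d\rangle\le\eta\|d\|^2$. Therefore $\|(x'+u')-(x+u)\|\ge(1-\eta)\|d\|$. Step 3 is thus well defined, with Lipschitz constant $1/(1-\eta)\le1+\varepsilon$.

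Next, we show that every cell is large. Let $x$ have the smallest $q_x$, and hence the largest $b_x$. On $Q_{x'}$ we have $e^{b_x}\varphi(y-\eta x)\le e^{b_{x'}}\varphi(y-\eta x')$. Integrating over $Q_{x'}$ gives $\Pr(\eta x+g\in Q_{x'})\le q_x$. Since $b_x\ge b_{x'}$, the points of $Q_{x'}$ are at least as close to $\eta x'$ as to $\eta x$. The same probability is therefore at most $\exp(-\eta^2\|x-x'\|^2/8)$. Taking the geometric mean of the two bounds and summing over $x'$, we obtain

$$q_x^{-1/2}\le\sum_{x'\in X}e^{-\varepsilon^2\|x-x'\|^2/64}\le\sum_{j\ge1}\Big(Aj^{12}e^{-\varepsilon^2(j-1)^2/64}\Big)^{r^2}\le\big(CA\varepsilon^{-13}\big)^{r^2}.$$

For every $x\in X$ we have $\|\Phi(x+g)-x\|\le2\operatorname{dist}(g,U_x)$. By (F2), the risk on $X$ is at most $Cr^2\log(2A/\varepsilon)$.

If $X$ is infinite, it is countable, and we apply the construction to finite subsets increasing to $X$. The resulting maps are uniformly Lipschitz. They have bounded risk at a fixed point, so they are locally uniformly bounded. By the Arzelà–Ascoli theorem and Fatou's lemma, a subsequential limit satisfies the same bound on all of $X$.

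Finally, moving the signal by at most $r$ changes the loss $\|\Phi(x+g)-x\|$ by at most $3r$. This extends the bound to $\Theta$. $\square$

**General Signal Sets.** The next theorem applies in particular to every cone, and to every convex set after a translation. Its proof uses the classical relation between minimax risk and local packing numbers [4, 12]; see [18] for star-shaped sets.

**Theorem 5.** *Suppose that $t\Theta\subseteq\Theta$ for all $0\le t\le1$. Then, for $0<\varepsilon\le1$,*

$$R_{1+\varepsilon}(\Theta)\le C\log(2/\varepsilon)\,\big(1+R_\infty(\Theta)\big).$$

For a nonzero cone, the additive constant can be dropped, since the minimax risk on a ray is one.

**Proof:** Let $r^2=1+8R_\infty(\Theta)$. Consider $n$ points of $\Theta$ that are $r$-separated and lie in a ball of radius $2r$. Rounding a nearly minimax estimator identifies the true point with error probability at most $1/2$. Under the uniform prior, the mutual information between the point and the observation is at most $2r^2$. Fano's inequality gives $\log n\le4r^2+2\log2\le6r^2$.

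By scaling toward the origin, the same bound holds for $s$-separated points in a ball of radius $2s$, for any $s\ge r$. Hence the part of $\Theta$ in such a ball is covered by at most $e^{6r^2}$ balls of radius $s$.

Let $X$ be a maximal $r$-separated subset of $\Theta$. By induction on $i\ge1$, a ball of radius $2^ir$ contains at most $e^{6r^2i}$ points of $X$. A ball of radius $jr$ thus contains at most $(2j)^{9r^2}$ of them, and Lemma 3 applies with $A=512$. $\square$

**The Sequential List.** For the list, the cost of a small Lipschitz constant is additive, and our bounds match throughout.

**Theorem 6.** *For $2\le k\le p$ and $0\le\varepsilon\le1$,*

$$R_{1+\varepsilon}(\Theta_k)\ \asymp\ k\log\log\frac{16p}k+k\log\min\Big\{\frac pk,\frac1\varepsilon\Big\}.$$

*The upper bound also holds for $k=1$.*

**Proof:** By [8], the minimax risk over monotone sequences with at most $k$ pieces has order $k\log\log(16p/k)$ for $2\le k\le p$. By weak compactness in $L^2(\gamma)$, a minimax risk is the supremum of the minimax risks over finite subsets. Each finite set of nonincreasing sequences with at most $k$ pieces can be translated into $\Theta_k$. Thus $R_\infty(\Theta_k)\ge k\log\log(16p/k)/C$. Together with (11), this proves the lower bound.

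For the upper bound, (12) settles the case $1/\varepsilon\ge p/k$. Otherwise, we apply Lemma 3 with $r=\sqrt k$ and a maximal $r$-separated set $X\subseteq\Theta_k$. Fix $x\in X$ and $j\ge1$, and let $x'\in X$ satisfy $\|x'-x\|\le jr$.

On each of the at most $k+1$ level blocks of $x$, the vector $x'-x$ is nonincreasing. Its positive part is a nonnegative combination of indicators of prefixes of the block. Its negative part is a nonnegative combination of indicators of suffixes. At most $4k$ indicators occur in total: two for each jump of $x'$ and one for each block.

Put $\tau=1/(16j^2)$, and round the length of each prefix and suffix down to a number of the form $\lceil(1+\tau)^i\rceil$ with $i\ge0$. This replaces each part $v$ by a vector $\tilde v$ with $0\le\tilde v\le v$. Every superlevel set shrinks by a factor of at most $1+\tau$, so

$$\|v-\tilde v\|^2\le\|v\|^2-\|\tilde v\|^2\le\tau\|v\|^2 .$$

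The rounding therefore moves $x'-x$ by at most $r/4$.

Let $\Lambda=\log(ep/k)$. By Jensen's inequality, the blocks of $x$ have at most $Ckj^2\Lambda$ rounded prefixes and suffixes altogether. Hence the rounded differences lie in at most $(Cj^2\Lambda)^{4k}$ subspaces of dimension at most $4k$. They are $r/2$-separated and have norm at most $jr$, so each subspace contains at most $(1+4j)^{4k}$ of them. The number of possible $x'$ is thus at most $(C\Lambda^4j^{12})^k$. Lemma 3 with $A=C\Lambda^4$ completes the proof. $\square$

**General Trees.** A tree with $m$ leaves can be partitioned into $m$ downward paths. Let $\mathcal F$ be its family of root-trees. Applying Theorem 6 with $k=1$ on each path, and then Jensen's inequality, gives

$$R_2(\Theta(\mathcal F))\le Cm\log\log(16p/m).$$

In contrast, Theorem 2 gives $R_1(\Theta(\mathcal F))\ge\frac14\log|\mathcal F|$. For example, suppose the root carries $m$ paths of $n$ nodes each. The best convex risk then has order $m\log(n+1)$, while a 2-Lipschitz estimator attains $O(m\log\log(16n))$.

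## 5 Conclusion

We have shown that convex regularizers pay for the full entropy of a structure. For every support family, the best convex risk on flat signals is the logarithm of the number of supports, up to constants, even when the minimax risk is much smaller. On a sequential list, this makes the max-heap projection asymptotically optimal among all convex penalties, and it places the iterated-logarithm rate beyond their reach. The obstruction is nonexpansiveness, since any fixed Lipschitz constant above one restores the minimax rate on every cone. It remains open to find the sharp constant for general trees, to close the factor of two in Theorem 4, and to compute estimators like those of Section 4 efficiently.
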